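# Web-Safe LDQL Has an Effective Syntax without OPT but Not with It

Claude

*Autonomous unpublished manuscript*

**Abstract.** A query in LDQL, the Linked Data query language of Hartig and Pérez, is Web-safe if it can be answered completely with finitely many URI lookups. Hartig and Pérez gave a syntactic condition that is sufficient for Web-safeness, and asked for a (decidable) condition that is also necessary. We prove that, for queries without the SPARQL operator OPT, their condition is necessary up to a computable rewriting. The rewritten query always satisfies the condition, and it is equivalent to the original query exactly when the latter is Web-safe. This holds with arbitrarily nested navigation, inequalities and blank nodes. We also determine the limits of the result. Web-safeness is undecidable even without OPT. With unrestricted OPT, no recursively enumerable set of Web-safe LDQL queries contains an equivalent of every Web-safe query. Throughout, Webs have finitely many documents, and the built-in tests of SPARQL are limited to boundness, equality and the type of a term.

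## 1 Introduction

Linked Data is published as RDF documents that a client obtains by looking up URIs, and the URIs in a retrieved document lead to further documents. A client can follow these links, but it cannot list all documents on the Web. Hence, a query over Linked Data may have a well-defined result that no client can compute.

Hartig and Pérez [12] call a query of their language LDQL *Web-safe* if this problem does not arise. Their Theorem 7, together with their Proposition 2, gives a syntactic condition that implies Web-safeness. We call the queries that meet it *certified*. They leave open whether some (decidable) condition is both sufficient and necessary, and the journal version [13] again offers a sufficient one.

Our main contribution is a converse of their theorem. From every query $q$ without OPT we compute a certified query $q^\flat$ such that **$q$ is Web-safe if and only if $q\equiv q^\flat$** (Theorem 1). The theorem also allows OPT in top-level subqueries that are already certified. Thus, it applies to every certified query and to all nestings of the LDQL operators over OPT-free patterns.

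Two lines of research are related to this result. The first concerns the Web. It includes Abiteboul and Vianu's study of computation by browsing [1], sufficient conditions for answering SPARQL queries by link traversal [10,14], and limits of LDQL for specifying subwebs [4]. The second concerns limited access patterns. Li [16] and Nash and Ludäscher [19] compare a union of conjunctive queries with its *answerable part*, and $q^\flat$ plays the same role for LDQL. Benedikt et al. [3] obtain plans for first-order queries by interpolation, whereas a related preservation theorem fails over finite structures [5]. In Datalog one can define the accessible values and restrict the rules to them [9]. That method is not available in LDQL, because a subquery inside a path expression no longer knows the original seed URIs.

Our second contribution is to show where Theorem 1 stops. Web-safeness is undecidable for OPT-free queries (Proposition 1), so no decidable test can replace the equivalence. Moreover, the restriction on OPT cannot be dropped, whichever effective sufficient condition is used. Say that a class of LDQL queries has an *effective syntax* if some recursively enumerable subset contains an equivalent of each member. **The Web-safe LDQL queries have no effective syntax** (Theorem 2). Stolboushkin and Taitslin [20] proved an earlier result of this kind, for first-order queries with finite output.

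Section 2 fixes the setting, including the SPARQL dialect to which all our results refer. Sections 3 and 4 present the two contributions, and Section 5 concludes. The remaining proofs are given in full in the Appendix.

## 2 Data Model and Query Language

### 2.1 Webs of Linked Data

There are three *types* of terms, each countably infinite: URIs (the set $\mathcal U$), blank nodes and literals. An RDF triple has a non-literal subject and a URI as predicate. We identify each document of [12] with its data. So a *Web* is a partial function $W$ from URIs to finite RDF graphs, such that its range is finite and distinct graphs in the range share no blank node.

The *dataset* of a set $U$ has a named graph $W(u)$ for each $u\in U\cap\mathrm{dom}(W)$. Its default graph is the union of these graphs.

### 2.2 LDQL Queries

Graph patterns $P$ are built from $\{\}$ and from triple patterns without blank nodes, using AND, UNION, OPT, GRAPH, FILTER, and BIND of a constant or variable. Filter conditions are Boolean combinations of `bound`, equality of terms, and the *type tests* `isIRI`, `isBlank` and `isLiteral`. A GRAPH pattern has no solution if its name is absent from the dataset. Queries and link path expressions (LPEs) are given by

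$$q ::= \langle l,P\rangle \mid \text{SEED }U\ q \mid \text{SEED }?v\ q \mid q\text{ AND }q \mid q\text{ UNION }q \mid \pi_V\,q,$$
$$l ::= \varepsilon \mid lp \mid l/l \mid (l|l) \mid l^* \mid [l] \mid \langle ?v,q\rangle .$$

Here $U$ is a finite set of URIs and $V$ is a finite set of variables. A link pattern $lp$ is a triple of constants and symbols $+$ and $\_$.

An LPE maps a context URI $u$ to a set of URIs, which is empty if $u\notin\mathrm{dom}(W)$. For $u\in\mathrm{dom}(W)$:

- $\varepsilon$ returns $u$, and $[l]$ returns $u$ if $l$ returns something.
- A link pattern returns the members of $\mathrm{dom}(W)$ that stand at a $\_$ position of a matching triple of $W(u)$, where $+$ is read as $u$.
- The operators $/$, $|$ and $*$ are composition, union and iteration.
- $\langle ?v,q\rangle$ returns the URIs that $q$ binds to $?v$ when evaluated with the seed set $\{u\}$.

For a finite set $S$ of seed URIs, a query returns a set $[\![q]\!]^S_W$ of solution mappings. The query $\langle l,P\rangle$ evaluates $P$ on the dataset of all URIs that $l$ returns from members of $S$. The query SEED $U\ q$ replaces $S$ by $U$. The query SEED $?v\ q$ returns $\bigcup_{u\in\mathcal U}([\![q]\!]^{\{u\}}_W\bowtie\{?v\mapsto u\})$. The other operators are join, union and projection. We write $q\equiv q'$ if the results agree for all $W$ and $S$. Evaluation is *generic*: it commutes with every type-preserving permutation of the terms that fixes the constants of the query.

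We use three abbreviations. Inside an LPE, a URI $p$ stands for $\langle +,p,\_\rangle$. We write $\mathit{reach}$ for $\langle\_,\_,\_\rangle^*$, and $\mathrm{Sel}(l,?v)$ for $\langle l,\text{GRAPH }?v\ \{\}\rangle$.

### 2.3 Web-Safeness

A query $q$ is **Web-safe** if some algorithm, given any $S$ and with access to $W$ only through lookups, terminates with output $[\![q]\!]^S_W$ for every Web $W$.

The condition of [12] uses *strongly bound* variables [6]. We need the following rules for them. The variables of a triple pattern are strongly bound. AND takes the union of the strongly bound variables, and UNION takes the intersection. GRAPH $?v$ and SEED $?v$ add $?v$, and $\pi_V$ intersects with $V$. FILTER, SEED $U$ and $\langle l,\cdot\rangle$ change nothing.

**Definition 1.** The **certified** queries form the least class with these properties.

1. $\langle l,P\rangle$ is certified if all queries nested directly in $l$ are.
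2. The class is closed under $\pi_V$, SEED $U$ and UNION.
3. A conjunction is certified if its conjuncts can be ordered so that each one is either certified, or of the form SEED $?v\ q$ with $q$ certified and $?v$ strongly bound in an earlier conjunct.

**Fact 1** ([12, Proposition 2 and Theorem 7])**.** Every certified query is Web-safe.

*Example 1.* The LPE $\mathit{back}=\langle ?y,\ \mathrm{Sel}(\varepsilon,?x)\text{ AND SEED }?y\ \langle\varepsilon,(?y,p,?x)\rangle\rangle$ follows a $p$-link backwards. The query
$$\mathrm{Sel}(\varepsilon,?s)\text{ AND SEED }?z\ \mathrm{Sel}(\mathit{back}^*,?s)$$
is not certified, and the UNION normal form of [12] leaves it unchanged. It is nevertheless Web-safe, being equivalent to $\mathrm{Sel}(\varepsilon,?s)$ AND SEED $?s\ \mathrm{Sel}(p^*,?z)$.

Let $C$ be a finite set of URIs and literals that contains the constants of the queries under discussion. Let $\mathrm{acc}(S)$ be the least set of terms that contains $S\cup C$ and, with each $u\in\mathrm{dom}(W)$, all terms of $W(u)$. This set is finite. We write $W{\restriction}S$ for the restriction of $W$ to $\mathrm{acc}(S)$. The following is a version of a standard observation on browsing (cf. [1]).

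**Lemma 1.** *If $q$ is Web-safe, then $[\![q]\!]^S_W=[\![q]\!]^S_{W\restriction S}$, and all values in this result belong to $\mathrm{acc}(S)$.*

### 2.4 Logical Properties of LDQL Queries

We view $(W,S)$ as a structure whose universe is the set of all terms. Its relations are the three types, $D=\mathrm{dom}(W)$, $\mathit{Seed}=S$, and $Q=\{(g,s,p,o):(s,p,o)\in W(g)\}$.

A *formula* is a first-order formula over these relations, in which constants occur only in atoms $x=c$, and which may contain *closure atoms* $\psi^*(s,t)$. Here $\psi(x,y)$ is a formula **without $\mathit{Seed}$ and with no free variables other than $x,y$**. A *$\psi$-path* of length $n\ge0$ is a sequence $a_0,\dots,a_n$ in $D$ with $\psi(a_i,a_{i+1})$ for all $i<n$. The closure atom says that a $\psi$-path leads from $s$ to $t$. We write $\psi^{\le k}$ for the existential formula that asks for such a path of length at most $k$.

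A formula is *positive* if it uses only $\wedge$, $\vee$ and $\exists$, also inside closure atoms, except that equalities and type atoms may be negated.

**Lemma 2.** *From a query $q$ and a finite set $X$ of variables one can compute a formula $\varphi_{q,X}$ that defines, in every $(W,S)$, the mappings of $[\![q]\!]^S_W$ with domain $X$. If $q$ is OPT-free, then $\varphi_{q,X}$ is positive.*

## 3 Web-Safeness of Queries without OPT

By Lemma 1, we may add unreachable documents to a Web without changing the result of a Web-safe query. We add so many that their effect becomes predictable, and then simulate them by a certified query. The idea of a maximal instance is borrowed from the critical instance used in the study of the chase [18]. In Lemmas 3 to 6, $\mathrm{dom}(W)$ is finite.

### 3.1 Saturated Webs

**Definition 2.** A term is **real** if it belongs to $C$, to $\mathrm{dom}(W)$, or to a graph of $W$. For the graphs $G$ of $W$, choose pairwise disjoint infinite sets $A_G$ of non-real URIs, leaving infinitely many URIs unused. The members of $A_G$ are the **aliases** of $G$. All remaining terms are **wild**. The **saturation** of $W$ extends $W$ as follows:

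- every alias of $G$ retrieves $G$;
- every wild URI retrieves the set $G_\infty$ of all RDF triples that contain no real blank node.

For $R\subseteq\mathrm{dom}(W)$, let $M_R$ be the resulting structure with $\mathit{Seed}=R$. We write $M$ when $\mathit{Seed}$ is irrelevant.

We need aliases because a real blank node belongs to one graph only, while that graph may have unreachable names. Every type-preserving permutation that fixes the real terms and maps each $A_G$ onto itself is an automorphism of $M_R$.

**Lemma 3.** *Let $q$ be Web-safe and OPT-free, and let $S\subseteq\mathrm{dom}(W)$. A mapping with domain $X$ belongs to $[\![q]\!]^S_W$ if and only if it satisfies $\varphi_{q,X}$ in $M_S$.*

### 3.2 Paths in Saturated Webs

For a set $R$ of URIs, let $\mathrm{cl}(R)$ be the least set that contains $R$, $C$ and all wild terms, and that obeys this rule: if a non-wild member retrieves $G$, then all terms and all aliases of $G$ are members. For URIs $a,b$ we write $a\preceq b$ if $a\in\mathrm{cl}(\{b\})$. This is a preorder in which the wild URIs are least elements. Since the rule has one premise, $\mathrm{cl}(\{a,b\})=\mathrm{cl}(\{a\})\cup\mathrm{cl}(\{b\})$. The definitions also give:

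> (∗) If $R\subseteq\mathrm{dom}(W)$, then the real members of $\mathrm{cl}(R)$ form $\mathrm{acc}(R)$, and the aliases in $\mathrm{cl}(R)$ are those of the graphs $W(g)$ with $g\in\mathrm{acc}(R)$.

Real terms have *rank* 2, aliases have rank 1, and wild terms have rank 0.

**Lemma 4.** *Let $R$ be a finite set of URIs and let $E\subseteq\mathrm{cl}(R)$ be finite. There is an injection $\rho$ from the set of all terms into $\mathrm{cl}(R)$ that*

1. *preserves $Q$, $D$ and types;*
2. *fixes each member of $E$ and each real member of $\mathrm{cl}(R)$;*
3. *never raises a rank, and lowers the rank of every term outside $\mathrm{cl}(R)$.*

By induction on formulas, $\rho$ preserves every positive formula without $\mathit{Seed}$. If $R\subseteq\mathrm{dom}(W)$, it preserves every positive formula in $M_R$. Applying $\rho$ to segments of a path yields the key lemma. It says that a suitable path can be explored from its two ends, up to a gap of two steps.

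**Lemma 5.** *Let $\psi^*$ be a positive closure atom that holds of $(a,b)$ in $M$. Then there is a $\psi$-path $a=a_0,\dots,a_n=b$ of distinct members of $\mathrm{cl}(\{a,b\})$ with at most one wild interior term. If $a$ and $b$ are distinct and not wild, then there are also indices $i<j\le i+2$ such that*
$$a_0\succeq a_1\succeq\dots\succeq a_i\qquad\text{and}\qquad a_j\preceq a_{j+1}\preceq\dots\preceq a_n,$$
*and no term in these two chains is wild.*

### 3.3 Rewriting of LDQL Queries

A certified query cannot retrieve aliases or wild terms, so we treat them symbolically. Each variable receives one of five *sorts*: real, alias, wild URI, wild blank node, or wild literal. For a sorted set $X$, let $X^\circ$ consist of its real and alias variables.

**Definition 3.** A **code** for $X$ is a mapping $\mu$ with domain $X^\circ$ that sends real variables to real terms and alias variables to $\mathrm{dom}(W)$. It **represents** an assignment $\nu$ on $X$ if

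- $\nu(x)=\mu(x)$ for real $x$;
- $\nu(x)$ is an alias of $W(\mu(x))$ for alias $x$;
- $\nu(x)$ is a wild term of the prescribed type for wild $x$;
- distinct non-real variables have distinct values under $\nu$.

Every code represents some assignment, and any two such assignments differ by an automorphism. So we may say that a code *satisfies* a formula when the assignments it represents do.

**Lemma 6.** *From a positive formula $\varphi$ and a finite sorted set $X$ containing its free variables, one can compute a certified OPT-free query $\lceil\varphi\rceil_X$ with the following property. For all $W$ and $R\subseteq\mathrm{dom}(W)$, its result over $W$ with seeds $R$ is the set of codes for $X$ that have values in $\mathrm{acc}(R)$ and satisfy $\varphi$ in $M_R$.*

*Proof (Sketch).* By Lemma 4, existential witnesses can be found in $\mathrm{cl}(R)$, where they have accessible codes. For a closure atom, we follow each chain of Lemma 5 by an LPE. Every step of a chain stays within what is accessible from the current context, so the original seeds are not needed. An ordinary join then bridges the gap. ∎

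Call a query **OPT-confined** if it is built by AND, UNION and projection from queries each of which is OPT-free or certified. We can now state the main result.

**Theorem 1.** *From every OPT-confined query $q$ one can compute a certified query $q^\flat$ such that $q$ is Web-safe if and only if $q\equiv q^\flat$. If $q$ is OPT-free, then so is $q^\flat$.*

*Proof (Sketch).* We take the union of the queries $\lceil\varphi_{q,X}\rceil_X$, with all variables of $X$ real, and combine Lemmas 1, 3 and 6. Certified subqueries are treated like the relation $\mathit{Seed}$. ∎

**Corollary 1.** *The certified OPT-free queries are a decidable effective syntax for the Web-safe OPT-free queries.*

The query $q^\flat$ uses type tests. If $q$ has none, they can be avoided at the price of using OPT (Appendix A.7). The equivalence in Theorem 1, however, cannot be replaced by a decidable condition.

**Proposition 1.** *Web-safeness of OPT-free queries is undecidable.*

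## 4 Web-Safeness of Arbitrary LDQL Queries

With OPT, a query can check that every reachable document has a reachable proof of one of two mutually exclusive properties. A nested subquery may then search the entire Web for a proof of the first property, because unreachable documents cannot change the outcome. We show that an effective syntax would have to recognize when two properties are mutually exclusive.

Let $\Gamma_1,\Gamma_2$ be context-free grammars in Chomsky normal form, without the empty word and with disjoint sets of nonterminals. We regard their symbols and $\mathsf{le},\mathsf{next},\mathsf{about},\mathsf{from},\mathsf{to},\mathsf{lists}$ as distinct URIs in $C$.

**Definition 4.** A **ring** consists of complete parse trees $t_0,\dots,t_{n-1}$, each of $\Gamma_1$ or of $\Gamma_2$, and an index $0\le m<n$. It is **open** if $t_0,\dots,t_{m-1}$ are all trees of $\Gamma_1$. Its Web uses distinct URIs outside $C$, namely $s$, $u_i$, $w_i$ (for $i<n$) and one URI for each leaf. Its graphs are as follows.

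- $W(s)$ consists of $(s,\mathsf{from},u_0)$, $(s,\mathsf{to},u_m)$ and all $(s,\mathsf{lists},w_i)$.
- $W(u_i)$ consists of $(u_i,\mathsf{next},u_{(i+1)\bmod n})$, of $(x,\mathsf{le},y)$ for all leaves $x\le y$ of $t_i$ in left-to-right order, and of $(x,a,x)$ for each leaf $x$ of $t_i$ with letter $a$.
- $W(w_i)$ consists of $(w_i,\mathsf{about},u_i)$, and of $(x,N,y)$ for each node of $t_i$ with nonterminal $N$, leftmost leaf $x$ and rightmost leaf $y$.

A query **recognizes open rings** if, on the Web of every ring with seed $s$, its result is nonempty exactly when the ring is open.

By genericity, the choice of the URIs does not matter.

**Lemma 7.** *If $L(\Gamma_1)\cap L(\Gamma_2)=\emptyset$, then some Web-safe query recognizes open rings. It has one occurrence of SEED and no type tests.*

**Lemma 8.** *If $L(\Gamma_1)\cap L(\Gamma_2)\ne\emptyset$, then no Web-safe query recognizes open rings.*

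*Proof (Sketch).* A common word lets us extend suitable rings of prime length, by unreachable documents, to Webs that are invariant under rotation. On these Webs closure atoms become first-order. A locality argument then gives an open and a non-open ring that the query does not distinguish. ∎

**Lemma 9.** *Given $\Gamma_1$, $\Gamma_2$ and a query $q$, it is decidable whether $q$ recognizes open rings.*

**Theorem 2.** *For every recursively enumerable set $\mathcal R$ of Web-safe LDQL queries, some Web-safe LDQL query is equivalent to no member of $\mathcal R$. It can be chosen with one occurrence of SEED and no type tests.*

*Proof.* Suppose otherwise. By Lemmas 7 and 8, the languages of two grammars are disjoint exactly when some member of $\mathcal R$ recognizes their open rings. By Lemma 9, disjointness is then recursively enumerable. Non-disjointness is recursively enumerable as well. This contradicts the undecidability of disjointness for context-free languages [15]. ∎

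In particular, some Web-safe query has no certified equivalent.

## 5 Concluding Remarks and Future Work

The question of Hartig and Pérez has two different answers. For OPT-confined queries, their own condition is necessary and sufficient up to a computable rewriting, although Web-safeness remains undecidable. For the whole language, every recursively enumerable sufficient condition loses expressive power.

We have made no attempt to minimize the size of $q^\flat$ or the number of lookups it performs, and both matter for an implementation. Theorem 2 concerns syntaxes inside LDQL. It suggests studying extensions in which nested subqueries can return to the original seeds. SPARQL functions that inspect or construct strings are outside our results, because they break genericity.

## A Proofs

### A.1 Proof of Lemma 1

Fix an algorithm for $q$. Let $K=\mathrm{acc}(S)$ and $W_0=W{\restriction}S$. Restrict $W$ to the union of $K$ and the set of URIs that the algorithm looks up on $(W,S)$. This changes neither the run nor $W_0$. So we may assume that $\mathrm{dom}(W)$ is finite.

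On $(W_0,S)$ the algorithm looks up a finite set $F$ of URIs and outputs a finite result $\Omega$. Every type-preserving permutation that fixes $K$ pointwise fixes $W_0$, $S$ and $C$, and hence $\Omega$. A term outside $K$ has infinitely many images under such permutations. Therefore all values of $\Omega$ lie in $K$.

Choose such a permutation $\eta$ that moves $\mathrm{dom}(W)\setminus K$ outside $F$. Each lookup in $F$ has the same outcome in $\eta(W)$ as in $W_0$. Thus
$$\eta([\![q]\!]^S_W)=[\![q]\!]^S_{\eta(W)}=\Omega=\eta(\Omega),$$
and so $[\![q]\!]^S_W=\Omega$. ∎

### A.2 Proof of Lemma 2

We extend the usual translation of SPARQL into first-order logic (cf. [2]). Bound variables are renamed to avoid capture, and constants in relational atoms are replaced by quantified variables equated to them. Domains of solutions consist of variables of $q$, so the disjunctions and conjunctions below are finite.

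We translate each query relative to a formula $\sigma(z)$ that defines its seed set. Initially, $\sigma$ is $\mathit{Seed}(z)$. Simultaneously, we translate each LPE $l$ into a formula $\lambda_l(x,y)$ which says that $l$ returns $y$ from $x$. This formula has no other free variables and does not mention $\mathit{Seed}$.

*LPEs.* Concatenation and alternation become composition and disjunction. A link pattern becomes $D(y)\wedge\exists x_1x_2x_3\,(Q(x,x_1,x_2,x_3)\wedge\chi)$. Here $\chi$ equates the $+$ positions with $x$, the constant positions with their constants, and some $\_$ position with $y$. Further,

- $\lambda_\varepsilon$ is $D(x)\wedge x=y$;
- $\lambda_{[l]}$ is $x=y\wedge\exists z\,\lambda_l(x,z)$;
- $\lambda_{l^*}$ is $\exists z\,(\lambda_l^*(x,z)\wedge(z=y\vee\lambda_l(z,y)))$;
- $\lambda_{\langle ?v,q'\rangle}$ is $D(x)\wedge\mathit{URI}(y)\wedge\bigvee_{Y\ni v}\exists Y(\varphi_{q',Y}\wedge v=y)$, where $q'$ is translated with the seed formula $z=x$.

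*Queries.* AND becomes $\bigvee_{X_1\cup X_2=X}(\varphi_{q_1,X_1}\wedge\varphi_{q_2,X_2})$, and UNION becomes disjunction. The query $\pi_Vq'$ becomes $\bigvee_{Y\cap V=X}\exists(Y\setminus X)\,\varphi_{q',Y}$. For SEED $U$ we use the seed formula $\bigvee_{u\in U}z=u$. The query SEED $?v\ q'$ becomes $\mathit{URI}(v)\wedge\bigvee_{Y\cup\{v\}=X}\varphi_{q',Y}$, with the seed formula $z=v$. For $\langle l,P\rangle$, the graph names of the dataset are defined by
$$\delta(g)=D(g)\wedge\exists z\,(\sigma(z)\wedge\lambda_l(z,g)).$$

*Patterns.* The pattern $\{\}$ is true exactly for $X=\emptyset$. A triple pattern is false unless $X$ is its set of variables. In that case it becomes $\exists g\,(\delta(g)\wedge Q(g,s,p,o))$ on the default graph, and $Q(g,s,p,o)$ on the graph named $g$. The pattern GRAPH $t\ P'$ becomes
$$\exists g\,\Big(\delta(g)\wedge g=t\wedge\bigvee_{Y\cup\mathrm{vars}(t)=X}\varphi_{P',Y}\Big),$$
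with $P'$ translated on the graph named $g$. AND and UNION are treated as above. Once the domain of a solution is fixed, BIND adds at most an equality, and a filter is a Boolean combination of equalities and type atoms. Finally, $P_1$ OPT $P_2$ becomes the disjunction of the formula for $P_1$ AND $P_2$ with
$$\varphi_{P_1,X}\wedge\bigwedge_Y\neg\exists(Y\setminus X)\,\varphi_{P_2,Y}.$$
Only this last rule can leave the positive formulas. Each rule restates the semantics of its operator, so the lemma follows by induction. ∎

### A.3 Proof of Lemma 3

Positive formulas remain true when $Q$ and $D$ grow. Together with Lemma 2, this gives the forward direction.

Conversely, let $\mu$ satisfy $\varphi_{q,X}$ in $M_S$. By induction on positive formulas, finitely many facts of $Q$ and $D$ suffice for this. Extend $W$ to $W'$ by the non-real URIs that are first arguments of these facts. Give each such alias its graph. Give all such wild URIs one common finite subset of $G_\infty$ that contains the required triples. This new graph has no real blank node, so $W'$ is a Web.

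Now $\mu\in[\![q]\!]^S_{W'}$. All members of $\mathrm{acc}(S)$ are real, so $W'{\restriction}S=W{\restriction}S$. Lemma 1 gives $\mu\in[\![q]\!]^S_W$. ∎

### A.4 Proof of Lemma 4

Let $F$ be the finite set consisting of $E$ and the real members of $\mathrm{cl}(R)$. Call a graph $G$ of $W$ *visible* if $A_G\subseteq\mathrm{cl}(R)$. All terms of a visible graph lie in $F$. Every graph retrieved by a non-wild member of $\mathrm{cl}(R)$ is visible.

Let $\rho$ be the identity on $F$. For each visible $G$, map the non-wild URIs outside $F$ that retrieve $G$ injectively into $A_G\setminus F$. Map all remaining terms injectively to wild terms of the same type outside $F$.

Then $\rho$ is an injection into $\mathrm{cl}(R)$ that preserves types. A real term outside $\mathrm{cl}(R)$ becomes non-real, and an alias outside $\mathrm{cl}(R)$ becomes wild. All other ranks are unchanged. The relation $D$ is preserved because it contains every non-real URI.

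Suppose $Q(g,s,p,o)$. If $g$ is not wild and retrieves a visible graph, then $\rho(g)$ retrieves the same graph and $s,p,o$ are fixed. Otherwise $\rho(g)$ is wild, and we must show that the image of $(s,p,o)$ contains no real blank node. Such a blank node $b$ would lie in $F$ and be its own preimage, so it would occur in $(s,p,o)$. Since $R$ and $C$ contain no blank nodes, $b$ occurs in a visible graph. But then $b$ occurs in no other graph of $W$, and it does not occur in $G_\infty$. This is a contradiction. ∎

### A.5 Proof of Lemma 5

Among the shortest $\psi$-paths from $a$ to $b$, choose one with the least sum of ranks. Its terms are distinct.

Suppose that two interior terms $a_i,a_j$ with $i<j$ are wild. Their transposition is an automorphism, and it maps the suffix $a_j,a_{j+1},\dots,a_n$ to $a_i,a_{j+1},\dots,a_n$. This gives a shorter path. So at most one interior term is wild.

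Next, we claim that
$$i<k<j\quad\Longrightarrow\quad a_k\preceq a_i\ \text{ or }\ a_k\preceq a_j.\tag{1}$$
Otherwise $a_k\notin\mathrm{cl}(\{a_i,a_j\})$. Apply Lemma 4 with $R=E=\{a_i,a_j\}$ to the segment $a_i,\dots,a_j$. The result is a $\psi$-path with the same ends and length and a smaller sum of ranks, a contradiction. By (1), the path lies in $\mathrm{cl}(\{a,b\})$.

Now let $a\ne b$ be non-wild. Suppose first that some $a_w$ is wild. For $0<k<w$, (1) gives $a_k\preceq a_{k-1}$ or $a_k\preceq a_w$. Since $a_w\preceq a_{k-1}$, we have $a_k\preceq a_{k-1}$ in both cases. Symmetrically, $a_k\preceq a_{k+1}$ for $w<k<n$. Take $i=w-1$ and $j=w+1$.

If no term is wild, let $i\le n-1$ be maximal with $a_0\succeq\dots\succeq a_i$, and let $j=i+1$. If $j=n$, we are done. Otherwise $a_j\not\preceq a_i$, so (1) gives $a_j\preceq a_k$ for all $k\ge j$. By transitivity, $a_k\not\preceq a_i$ for all $k\ge j$. Applying (1) to $i<k<k+1$ now gives $a_k\preceq a_{k+1}$ for $j\le k<n$. ∎

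### A.6 Proof of Lemma 6

**Auxiliary queries.** Let $U=C\cap\mathcal U$, and define
$$\mathit{all}=\big(\varepsilon\ |\ \langle ?v,\text{SEED }U\ \mathrm{Sel}(\varepsilon,?v)\rangle\big)/\mathit{reach},$$
$$\mathrm{Loc}(P)=\langle\mathit{all},P\rangle\text{ UNION }(\text{SEED }U\ \langle\mathit{all},P\rangle).$$
The query $\mathrm{Loc}(P)$ is certified. Its first branch uses the dataset of $\mathrm{acc}(R)$ if $R\neq\emptyset$, and the empty dataset otherwise. Its second branch uses the dataset of $\mathrm{acc}(\emptyset)$. OPT-free patterns are monotone in the dataset. So for such patterns, $\mathrm{Loc}(P)$ evaluates $P$ on the dataset of $\mathrm{acc}(R)$.

Let $T^\circ(?x)$ be the union of GRAPH $?x\ \{\}$, $(?x,?a,?b)$, $(?a,?x,?b)$ and $(?a,?b,?x)$, with $?a,?b$ fresh. Let $T(?x)$ be its union with the patterns BIND($c$ AS $?x$) for $c\in C$. Let $B_X$ be the conjunction of $T(?x)$ for the real variables of $X$ and of GRAPH $?x\ \{\}$ for the alias variables. Then $\mathrm{All}_X=\pi_{X^\circ}\mathrm{Loc}(B_X)$ returns exactly the codes with values in $\mathrm{acc}(R)$.

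We use induction on the nesting depth of closure atoms and, for equal depth, on the size of $\varphi$. A true formula becomes $\mathrm{All}_X$. A false one becomes $\langle\varepsilon,\{\}\text{ FILTER bound}(?x)\rangle$.

**Atoms other than closure atoms.**

- An equality or type atom, possibly negated, is decided by the sorts and the names of its variables if one of them is non-real. Otherwise it is a filter condition $\chi$, and we use $\pi_{X^\circ}\mathrm{Loc}(B_X\text{ FILTER }\chi)$.
- $Q(g,s,p,o)$ with $g$ wild says that $g$ is a URI and $(s,p,o)\in G_\infty$. Given the sorts, this is false or a conjunction of type tests: a real $s$ or $p$ must be a URI, and a real $o$ must not be a blank node. We use a filter as before.
- $Q(g,s,p,o)$ with $g$ not wild is false unless $s,p,o$ are real. In that case we use $\pi_{X^\circ}\mathrm{Loc}(B_X\text{ AND GRAPH }?g\ (?s,?p,?o))$.
- $D(x)$ and $\mathit{Seed}(x)$ are decided by the sort unless $x$ is real. In that case we join $\mathrm{All}_X$ with $\mathrm{Loc}(\text{GRAPH }?x\ \{\})$ and with $\mathrm{Sel}(\varepsilon,?x)$, respectively.

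**Connectives and quantifiers.** Conjunction and disjunction become AND and UNION. For $\exists y\,\varphi$ with $y\notin X$, take the union of

- $\lceil\varphi[y:=x]\rceil_X$ for each non-real $x\in X$, and
- $\pi_{X^\circ}\lceil\varphi\rceil_{X\cup\{y\}}$ for each of the five sorts of $y$.

Every returned code satisfies $\exists y\,\varphi$. Conversely, let a code $\mu$ with values in $\mathrm{acc}(R)$ represent an assignment $\nu$ that satisfies $\exists y\,\varphi$. By (∗), $\nu(X)\subseteq\mathrm{cl}(R)$. Lemma 4 with $E=\nu(X)$ gives a witness $b\in\mathrm{cl}(R)$. If $b=\nu(x)$ for a non-real $x$, then a branch of the first kind returns $\mu$. Otherwise, by (∗), $\mu$ extends to a code with values in $\mathrm{acc}(R)$ that represents $\nu\cup\{y\mapsto b\}$. Then a branch of the second kind returns $\mu$.

**Closure atoms.** Consider $\psi^*(s,t)$. We may assume that $\psi(x,y)$ includes the conjuncts $D(x)$ and $D(y)$. If $s$ and $t$ are the same variable, the atom is equivalent to $D(s)$. Otherwise it suffices to treat $X=\{s,t\}$, since for larger $X$ we can join with $\mathrm{All}_X$. The induction hypothesis applies to $\psi$, to its converse $\psi^-$, and to $\psi^{\le2}$.

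*Case 1: neither $s$ nor $t$ is wild.* For sorts $\alpha,\beta\in\{\text{real},\text{alias}\}$, define the LPE
$$e_{\alpha\beta}=\big\langle ?y,\ \mathrm{Sel}(\varepsilon,?x)\text{ AND }\lceil\psi(x,y)\rceil_{\{x:\alpha,\ y:\beta\}}\big\rangle .$$
From a context $g\in\mathrm{dom}(W)$, it returns those $g'\in\mathrm{acc}(\{g\})$ for which the code $(g,g')$ satisfies $\psi$. The change of seeds is harmless because $\psi$ does not mention $\mathit{Seed}$. Each such $g'$ is in $\mathrm{dom}(W)$.

Let $L_{\alpha\beta}$ be a regular expression for the words $e_{\gamma_0\gamma_1}e_{\gamma_1\gamma_2}\cdots e_{\gamma_{k-1}\gamma_k}$ with $k\ge1$, $\gamma_0=\alpha$ and $\gamma_k=\beta$. We read it as an LPE. For $s$ of sort $\alpha$ and a new variable $s'$ of sort $\beta$, let
$$\mathrm{Down}_\psi(s,s')=\mathrm{Loc}(\text{GRAPH }?s\ \{\})\text{ AND SEED }?s\ \mathrm{Sel}(L_{\alpha\beta},?s').$$
This query is certified, because its first conjunct strongly binds $?s$. We translate the closure atom as the union of the queries
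$$\pi_{\{s,t\}}\Big(\mathrm{Down}_\psi(s,s')\text{ AND }\mathrm{Down}_{\psi^-}(t,t')\text{ AND }\lceil\psi^{\le2}(s',t')\rceil_{\{s,t,s',t'\}}\Big).\tag{2}$$
Here $s'$ is a new real variable, a new alias variable, or $s$ itself. In the last case its Down conjunct is omitted. The same three choices apply to $t'$.

For soundness, take a solution of the conjunction in (2). It is a code with values in $\mathrm{acc}(R)$; let it represent $\nu$. If $s'$ is new, there are URIs $g_0,\dots,g_k$ and sorts $\gamma_0,\dots,\gamma_k$ that witness $L_{\alpha\beta}$. Put $a_0=\nu(s)$ and $a_k=\nu(s')$. For $0<h<k$, put $a_h=g_h$ if $\gamma_h$ is real, and otherwise let $a_h$ be a so far unused alias of $W(g_h)$. Each code $(g_h,g_{h+1})$ represents $(a_h,a_{h+1})$, so we have a $\psi$-path from $\nu(s)$ to $\nu(s')$. Likewise there is one from $\nu(t')$ to $\nu(t)$. The third conjunct connects the two paths.

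For completeness, let a code $\mu$ with values in $\mathrm{acc}(R)$ represent a pair $(a,b)$ that satisfies the atom. If $a=b$, choose $s'=s$ and $t'=t$. Otherwise take the path and the indices $i<j$ of Lemma 5.

Put $g_0=\mu(s)$. Suppose that $h<i$ and that $a_h$ is $g_h$ or an alias of $W(g_h)$. Then $a_{h+1}\preceq a_h\preceq g_h$. By (∗), there is $g_{h+1}\in\mathrm{acc}(\{g_h\})$ such that $a_{h+1}$ is $g_{h+1}$ or an alias of $W(g_{h+1})$. Since $a_h\ne a_{h+1}$, the code $(g_h,g_{h+1})$ with the corresponding sorts represents $(a_h,a_{h+1})$. So the LPE $e$ for these sorts returns $g_{h+1}$ from $g_h$.

If $i>0$, give $s'$ the sort of $a_i$ and the value $g_i\in\mathrm{acc}(R)$. If $i=0$, take $s'=s$. Treat $t'$ symmetrically, using $a_n,\dots,a_j$. The terms of the path are distinct and $i<j$. Hence, the extended code represents the assignment of $a,b,a_i,a_j$ to $s,t,s',t'$. As $j-i\le2$, this code is a solution of the conjunction in (2).

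*Case 2: $s$ or $t$ is wild.* Translate
$$\psi^{\le2}(s,t)\ \vee\ \exists s'\exists t'\big(\psi^{\le2}(s,s')\wedge\psi^*(s',t')\wedge\psi^{\le2}(t',t)\big),$$
but for the two displayed quantifiers keep only the branches in which $s'$ and $t'$ become non-wild variables. The inner closure atom is then covered by the preceding cases. Soundness is immediate.

For completeness, take the path of Lemma 5. If $n\le2$, the first disjunct applies. Otherwise the path has at least two interior terms, of which at most one is wild. Its first and last non-wild interior terms are within two steps of the respective ends, and they lie in $\mathrm{cl}(\{a,b\})\subseteq\mathrm{cl}(R)$. As in the rule for $\exists$, they provide witnesses in one of the retained branches.

All queries constructed are OPT-free. The operator SEED $?v$ is introduced only in Down, so they are all certified. ∎

### A.7 Proof of Theorem 1

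If $q$ is equivalent to a certified query, then it is Web-safe by Fact 1. It remains to construct $q^\flat$ and to prove the converse.

**OPT-free queries.** Let $q^\flat$ be the union of the queries $\lceil\varphi_{q,X}\rceil_X$, where $X$ ranges over the sets of variables of $q$ and all variables in $X$ are real. This query is certified and OPT-free, and its constants lie in $C$.

Suppose that $q$ is Web-safe. Seeds outside $\mathrm{dom}(W)$ affect no query, so we may assume $S\subseteq\mathrm{dom}(W)$. By Lemma 1, applied to both queries, we may also assume that $\mathrm{dom}(W)$ is finite. By Lemmas 6 and 3, $q^\flat$ returns exactly those solutions of $q$ whose values lie in $\mathrm{acc}(S)$. By Lemma 1, these are all the solutions of $q$.

**OPT-confined queries.** For a certified query $r$ and a finite set $Y$ of variables, we first construct a certified query $r_Y$ that returns the solutions of $r$ with domain $Y$. The construction keeps strongly bound variables strongly bound.

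- In $\langle l,P\rangle$, add a filter saying that exactly the variables of $Y$ are bound.
- Pass through UNION and SEED $U$.
- Below $\pi_V$, use the union of the restrictions to the sets $Z$ with $Z\cap V=Y$. Below SEED $?v$, do the same for the sets $Z$ with $Z\cup\{?v\}=Y$.
- For a conjunction, take the union, over all $Y_1\cup\dots\cup Y_m=Y$, of the conjunctions of the restricted conjuncts.

An empty union is written as an unsatisfiable query $\langle\varepsilon,P\rangle$ that strongly binds all variables of $r$. Induction on Definition 1 shows that $r_Y$ is certified.

Now translate each certified component $r$ of $q$ by new relation symbols $\mathit{Ans}_{r,Y}$, one for each set $Y$ of its variables. Both in $(W,R)$ and in $M_R$, interpret $\mathit{Ans}_{r,Y}$ as $[\![r_Y]\!]^R_W$. The resulting formulas $\varphi_{q,X}$ are positive. The preceding proofs used four properties of $\mathit{Seed}$, and the new relations share them.

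1. They do not occur inside closure atoms.
2. Their entries lie in $\mathrm{acc}(R)$, by Lemma 1. So they are preserved by the automorphisms and by the maps $\rho$ used for $\exists$.
3. They are the same for the Webs $W$ and $W'$ of A.3, again by Lemma 1.
4. Their atoms have certified translations. An atom with a non-real argument is false. Otherwise its arguments are distinct real variables, because the rule for $\exists$ substitutes only non-real ones. We then join $\mathrm{All}_X$ with a renamed copy of $r_Y$.

Hence, the same definition of $q^\flat$ and the same argument apply, except that $q^\flat$ may now contain OPT. ∎

**Avoiding type tests.** If $q$ has no type tests, then the construction only tests whether a real value is a URI, or is not a blank node. Each test can be replaced by a join with a certified query.

The URIs of $\mathrm{acc}(R)$ are returned by $\pi_{\{?x\}}(\mathrm{Loc}(T^\circ(?x))\text{ AND SEED }?x\ \langle\varepsilon,\{\}\rangle)$, in union with BIND queries for the URIs of $C$. For the second test, take the union of this query with
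$$\pi_{\{?x\}}\mathrm{Loc}\big((T(?x)\text{ OPT }(?x,?e,?f))\text{ FILTER }\neg\mathrm{bound}(?e)\big).$$
This adds all literals of $\mathrm{acc}(R)$. It adds no blank node, provided that every blank node is a subject in its graph. We may assume this, because queries without type tests commute with replacing the other blank nodes by fresh literals.

### A.8 Proof of Proposition 1

We reduce from Post's correspondence problem [15]. Let $(f_i,g_i)_{i\le k}$ be pairs of nonempty words over an alphabet $\Sigma$ of URIs. We read words as concatenations of link patterns, and use further URIs $\mathsf{left},\mathsf{right},\mathsf{next},\mathsf{end},c$. Define
$$\mathit{same}(l)=[\langle ?x,\ \mathrm{Sel}(\mathsf{left},?x)\text{ AND }\mathrm{Sel}(\mathsf{right}/l,?x)\rangle],$$
$$\begin{aligned}m_i=\langle ?y,\ &\mathrm{Sel}(\mathsf{next},?y)\text{ AND }\mathrm{Sel}(\mathsf{left}/f_i,?a)\text{ AND }\mathrm{Sel}(\mathsf{right}/g_i,?b)\\ &\text{AND SEED }?y\ (\mathrm{Sel}(\mathsf{left},?a)\text{ AND }\mathrm{Sel}(\mathsf{right},?b))\rangle .\end{aligned}$$
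With $m=(m_1|\cdots|m_k)$, let
$$q_1=\pi_\emptyset\,\mathrm{Sel}\big(\mathit{same}(\varepsilon)/m/m^*/\mathit{same}([\mathsf{end}]),\ ?z\big).$$
Let $q_2=\pi_\emptyset\langle\mathit{reach},P\rangle$. Here $P$ looks for a name $x$ whose graph has two different triples with subject $x$, whose predicates are both $\mathsf{left}$, both $\mathsf{right}$, or both in $\Sigma\cup\{\mathsf{end}\}$. This needs only GRAPH, AND and FILTER. Finally, let
$$q=\big(q_1\text{ AND }\pi_\emptyset(\text{SEED }?v\ \langle\varepsilon,(c,c,c)\rangle)\big)\text{ UNION }q_2 .$$

Suppose that $q_1$ has a solution and $q_2$ has none. The contexts visited by the steps $m_{i_1},\dots,m_{i_n}$ then have unique left and right successors. These successors coincide at the first context and at the last. So $f_{i_1}\cdots f_{i_n}\mathsf{end}$ and $g_{i_1}\cdots g_{i_n}\mathsf{end}$ label walks from the same node in a graph of out-degree at most one. One word is a prefix of the other, and since $\mathsf{end}\notin\Sigma$ they are equal. Hence, if the instance is unsolvable, then $q\equiv q_2$, and $q$ is Web-safe.

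If the instance is solvable, build a path that spells the solution word and has an $\mathsf{end}$ loop at its last node. Add a $\mathsf{next}$-chain, starting at the seed, whose members point to the successive left and right positions. Store each triple in the graph of its subject. On this Web $q_1$ has a solution, while $q_2$ and $q$ have none. Adding an unreachable document $\{(c,c,c)\}$ gives $q$ a solution. By Lemma 1, $q$ is not Web-safe. ∎

### A.9 Proof of Lemma 7

For $u,w\in\mathrm{dom}(W)$, say that $w$ is a *$\Gamma_i$-proof for $u$* if the following hold.

1. $(w,\mathsf{about},u)\in W(w)$.
2. The $\mathsf{le}$-triples of $W(u)$ form a reflexive linear order on a nonempty set of *positions*. Each position $x$ has exactly one terminal $a$ with $(x,a,x)\in W(u)$. Thus $W(u)$ spells a word.
3. $W(w)$ contains $(x,N,y)$ for the first position $x$, the start symbol $N$ of $\Gamma_i$, and the last position $y$.
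4. For every $(x,N,y)\in W(w)$ with $N$ a nonterminal of $\Gamma_i$, one of two cases applies. Either $x=y$ is a position with letter $a$ and $N\to a$ is a rule. Or there are a rule $N\to N'N''$ and positions $x\le z<z'\le y$, with $z,z'$ consecutive, such that $(x,N',z)$ and $(z',N'',y)$ are in $W(w)$.

By induction on the length of intervals, the word of $u$ then belongs to $L(\Gamma_i)$. These conditions are first-order and mention only the graphs of $u$ and $w$.

First-order conditions on the named graphs of a dataset are expressible by patterns (cf. [2]). We recall the construction, using $B_X$ from A.6 with all variables real. For a formula with variables $X$ in scope, we build a pattern whose solutions, restricted to $X$, are the satisfying assignments over the terms of the dataset and $C$. All other variables are kept apart. An atom adds a GRAPH pattern or a filter to $B_X$. Conjunction is AND. An existential quantifier just removes its variable from the scope. The negation of a formula with pattern $P$ is
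$$\big(B_X\text{ OPT }(P\text{ AND BIND}(\mathsf{le}\text{ AS }?f))\big)\text{ FILTER }\neg\mathrm{bound}(?f).$$

Let $P_1$ express that $?w$ is a $\Gamma_1$-proof for $?u$. Let $P_0$ express that every graph name $u$ with a triple $(u,\mathsf{next},y)$ in its graph has a $\Gamma_1$-proof or a $\Gamma_2$-proof in the dataset. Define
$$\mathit{step}=\big\langle ?y,\ \mathrm{Sel}(\varepsilon,?u)\text{ AND }\mathrm{Sel}(\mathsf{next},?y)\text{ AND }\pi_{\{?u\}}(\text{SEED }?w\ \langle\varepsilon|\mathsf{about},P_1\rangle)\big\rangle,$$
$$q=\pi_\emptyset\big(\pi_\emptyset\langle\mathit{reach},P_0\rangle\text{ AND }\mathrm{Sel}(\mathsf{from}/\mathit{step}^*,?z)\text{ AND }\mathrm{Sel}(\mathsf{to},?z)\big).$$
From $u$, the LPE $\mathit{step}$ follows the $\mathsf{next}$-links if $u$ has a $\Gamma_1$-proof anywhere in $W$. Otherwise it returns nothing.

To execute $q$, retrieve the finitely many documents reachable from $S$ and evaluate the first conjunct. If it fails, the result is empty. Otherwise every reachable $u$ with a $\mathsf{next}$-link has a reachable proof. Since the languages are disjoint, $u$ has a $\Gamma_1$-proof somewhere exactly when this reachable proof is a $\Gamma_1$-proof. Only reachable contexts arise, so the remaining conjuncts can be evaluated from the retrieved documents. Thus $q$ is Web-safe.

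In the Web of a ring the first conjunct holds. Moreover, $\mathit{step}$ leads from $u_i$ to its successor exactly when $t_i$ is a tree of $\Gamma_1$. So $u_m$ is reached from $u_0$ exactly when the ring is open. ∎

### A.10 Proof of Lemma 8

Let a word $z$ have a parse tree $t^1$ of $\Gamma_1$ and a parse tree $t^2$ of $\Gamma_2$. Let $q$ be Web-safe, and let $\varphi=\bigvee_X\exists X\,\varphi_{q,X}$ be the sentence saying that its result is nonempty.

**Symmetric Webs.** For an odd prime $n$ and $0<d<n$, define a Web $V(n,d)$ with indices in $\mathbb Z_n$. For each $i$ it has a document $u_i$ as in Definition 4, which spells $z$ on its own positions. It has documents $w_i^1$ and $w_i^2$ that describe $t^1$ and $t^2$ on these positions. It also has a document $s_i$ with the triples
$$(s_i,\mathsf{from},u_i),\quad(s_i,\mathsf{to},u_{i+d}),\quad(s_i,\mathsf{lists},w^2_{i-d}),\quad(s_i,\mathsf{lists},w^1_j)\ \text{ for }j\ne i-d .$$
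We use the seed $s_0$. The restriction $V(n,d){\restriction}\{s_0\}$ is the Web of a ring with $m=d$, whose only $\Gamma_2$-tree has index $n-d$. This ring is open exactly when $d<n/2$. By Lemma 1, it suffices to find $n$ and $d<n/2$ such that $V(n,d)$ and $V(n,n-d)$ agree on $\varphi$.

The indexed URIs form $|z|+4$ *columns*, each a copy of $\mathbb Z_n$. Four of the columns make up $D$. Add a unary predicate for each column. The rotation $i\mapsto i+1$, which fixes all other terms, preserves every relation except $\mathit{Seed}$.

**Elimination of closure atoms.** The formula $\psi$ of a closure atom has neither $\mathit{Seed}$ nor parameters, so its relation is invariant under rotation. We claim that $\psi^*(a,b)$ holds exactly when either $\psi^{\le3}(a,b)$ holds, or some column contains $c,c',c''$ with
$$c\ne c',\qquad\psi^{\le3}(a,c),\qquad\psi^{\le4}(c,c'),\qquad\psi^{\le3}(c'',b).$$

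Suppose that such terms exist. Then $c'$ is the image of $c$ under a nontrivial rotation. Since $n$ is prime, rotated copies of the path from $c$ to $c'$ lead from $c$ to every member of its column. So $a$ reaches $c''$, and hence $b$.

Conversely, suppose that a shortest path from $a$ to $b$ has length at least 4. Two of its first five terms share a column; call the earlier one $c$ and the later one $c'$. Form the directed graph on the four columns of $D$, with an edge whenever some $\psi$-edge leads from one column to the other. In this graph the column of $b$ is reachable from that of $c$, and so it is reachable in at most three steps. By rotation, every member of the target column of an edge has a $\psi$-predecessor in the source column. Lifting the short path backwards from $b$ gives $c''$. This proves the claim.

Apply the claim to the closure atoms from the inside out. We obtain a first-order sentence that is equivalent to $\varphi$ on every $V(n,d)$, and that does not depend on $n$ or $d$. Let $k$ be its quantifier rank.

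**Locality.** We use Hanf's theorem in the following form [11,17]. There is $h\ge1$ such that two finite structures agree on all sentences of quantifier rank $k+1$ whenever each isomorphism type of radius-$h$ neighborhood occurs equally often in both.

Let $Z(n,e)$ be $\mathbb Z_n$ with the binary relations $j=i+1$ and $j=i+e$. Put $d=2h+2$ and choose a prime $n>d^2$. Then $d<n/2$. For integers $x,y$ with $0<|x|+|y|<d$, we have $0<|x\pm yd|<n$. Hence, $(x,y)\mapsto i+x\pm yd$ is an isomorphism from the radius-$h$ ball of the grid $\mathbb Z^2$ onto the radius-$h$ neighborhood of $i$. This holds in $Z(n,d)$ with the sign $+$, and in $Z(n,n-d)$ with the sign $-$.

So Duplicator wins the Ehrenfeucht–Fraïssé game with $k+1$ rounds on these two structures. Since rotations are automorphisms, she also wins the game with $k$ rounds that starts with $0$ matched to $0$.

This strategy transfers to $V(n,d)$ and $V(n,n-d)$. Duplicator answers a member of a column in the same column, choosing the index by her strategy. She answers every other term by itself. In $V(n,e)$, an atomic fact depends only on the columns, on the terms outside the columns, and on the conditions $i=j$, $j=i+1$, $j=i+e$ and $i=0$ on indices. So she wins, and the two Webs agree on $\varphi$. ∎

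### A.11 Proof of Lemma 9

Let $\varphi=\bigvee_X\exists X\,\varphi_{q,X}$. A closure atom $\psi^*(a,b)$ says that $a\in D$, and that every subset of $D$ containing $a$ and closed under $\psi$-edges within $D$ contains $b$. Thus $\varphi$ becomes a monadic second-order (MSO) sentence whose set quantifiers range over subsets of $D$. Let $k$ be its number of first-order quantifiers. Terms that are neither in $C$ nor in the Web occur in no fact of $Q$, $D$ or $\mathit{Seed}$. So the truth of the sentence is unchanged if we keep only $k$ such terms of each type.

Encode a ring as a finite binary tree. The tree has a right spine of $n$ nodes, node $i$ of the spine has $t_i$ as its left subtree, and node $m$ is marked. Being such an encoding is MSO-definable, and so is being the encoding of an open ring.

The finite structure of the ring is obtained from its encoding by an MSO transduction. Two copies of spine node $i$ give $u_i$ and $w_i$. The leaves of the parse trees give the positions. A fixed number of copies of the root give $s$, the members of $C$, and the $3k$ additional terms. The triples of Definition 4 are defined from the labels, the first, last and next spine nodes, the ancestor relation and the left-to-right order. All of these are MSO-definable.

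The preimage of an MSO property under an MSO transduction is effectively MSO-definable [7]. So we can compute an MSO sentence which says that a tree encodes a ring on which $\varphi$ disagrees with openness. Satisfiability of MSO over finite labeled binary trees is decidable [8]. The query $q$ recognizes open rings exactly when this sentence is unsatisfiable. ∎
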